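# Spectrally Adaptive Algorithms and Minimax Guarantees for Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit convex optimization with smooth losses whose strong convexity is described by a matrix. Suppose that $Q\preceq\nabla^2f_t\preceq\beta I$, and let $\kappa_1\ge\dots\ge\kappa_n$ be the ratios of $\beta$ to the eigenvalues of $Q$. We prove that the regret $\tilde O\big(\sqrt T\sum_j\sqrt{\min\{\kappa_j,j\}}\big)$ is attainable on every convex body. For normalized smoothness and polynomially long horizons, we prove a matching lower bound for every spectrum, against adaptive adversaries. In particular, the rate $\tilde O(n\sqrt T)$ of linear bandits survives when as many as $n^{2/3}$ directions have no strong convexity. The upper bound follows from a data-dependent guarantee in which $\beta$ and $Q$ change arbitrarily over time.

## 1 INTRODUCTION

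In bandit convex optimization (BCO), a learner repeatedly selects a point and sees a single value of an unknown convex loss. Curvature makes this task easier, but it is rarely the same in all directions. We ask how much each direction contributes to the regret.

Let $\mathcal K\subset\mathbb R^n$ be a convex body of diameter $D$. In round $t$, an adversary who knows the past plays selects a convex loss $f_t\colon\mathcal K\to[0,1]$. It announces a smoothness constant $\beta_t$ and a strong convexity matrix $Q_t\succeq0$. The learner then plays $y_t\in\mathcal K$ and observes $f_t(y_t)$. Its regret is

$$\mathrm{Reg}_T=\max_{x\in\mathcal K}\sum_{t=1}^T\mathbb E[f_t(y_t)-f_t(x)].$$

This model is due to Mohri and Yang (2016). Given a $\nu$-self-concordant barrier $\mathcal R$, their Theorem 2 states a bound of order

$$(\nu\log T)^{1/3}\,\mathbb E\Big(\sum_{t}\sqrt{n\beta_t\operatorname{tr}\big[(\nabla^2\mathcal R(x_t)+\eta_tQ_{1:t})^{-1}\big]}\Big)^{2/3},\tag{1}$$

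where $x_t$ and $\eta_t$ are the iterates and learning rates of their algorithm.

Most other guarantees treat curvature as a scalar. Hazan and Levy (2014) obtained $\tilde O(n\sqrt{(\nu+\kappa_1)T})$, where $\kappa_1$ is the worst condition number. Ito (2020) obtained $\tilde O(n\sqrt T)$ for well-conditioned losses with an interior optimum. Luo et al. (2022) allowed the scalar strong convexity to vary over time.

Without curvature, Bakhtiari et al. (2026) recently achieved $\tilde O(n^{3/2}\sqrt T)$; see also mt0-svg (2026) and He and Zhang (2026). Rajaraman and Han (2026) proved a lower bound of $\Omega(n^{4/3}\sqrt T)$. As reported by He and Zhang, mt0-svg (2026) also gives a lower bound of order $n^{3/2}\sqrt T/\log n$ on regret quantiles.

We show that the problem is governed by the quantity

$$\mathfrak S=\sum_{j=1}^n\sqrt{\min\{\kappa_j,j\}}.$$

It is at most $n\sqrt{\kappa_1}$, at most $n^{3/2}$, and at most the coefficient $(n\sum_j\kappa_j)^{1/2}$ that results from (1). It can be smaller than all three by a factor of order $\sqrt n$.

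Sections 2 and 3 give notation and background, and Section 4 analyzes a single exploration step. Section 5 uses this step in a simple algorithm with the same structure as that of Mohri and Yang. Section 6 proves our main result, Theorem 3, whose strategy comes from minimax duality and is not computationally efficient. Section 7 gives the matching lower bound and compares the rates.

## 2 NOTATION

We write $|\cdot|$ for the Euclidean and operator norms, $|x|_A^2=x^\top Ax$, and $c_{1:t}=\sum_{s\le t}c_s$. Eigenvalues are listed in **increasing** order, $\lambda_1\le\dots\le\lambda_n$. The pseudoinverse of $A$ is $A^+$. The letters $C,c$ denote positive universal constants.

**Definition 1.** *Let $0\preceq Q\preceq\beta I$. A function $f$ is $(\beta,Q)$-regular if $f-\frac12|\cdot|_Q^2$ and $\frac\beta2|\cdot|^2-f$ are convex on $\mathcal K$.*

Each $f_t$ is $(\beta_t,Q_t)$-regular. The learner knows $T$ and a bound $\bar\beta\ge\beta_t$, which enters only logarithmically. For a parameter $\mu\in[D^{-2},TD^{-2}]$, define

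$$A_t=\mu I+Q_{1:t},\qquad b_t=\mu+\beta_{1:t},\qquad \kappa_{t,j}=\frac{b_t}{\lambda_j(A_t)},\qquad\kappa_{t,n+1}=0.$$

Let $N=C_0nT(1+\bar\beta D^2)$ for a sufficiently large universal $C_0$, and put $\ell=\log N$ and $\delta=\ell^{-2}$. The notation $\tilde O$ hides powers of $\ell$.

A quantity is *moderate* if its magnitude is at most $N^C$, and *negligible* if its magnitude is at most $N^Ce^{-c\ell^2}$. We denote negligible errors by $\mathrm{negl}$. Over $T$ rounds they sum to at most one. In the proofs of the upper bounds, we rescale so that $D=1$.

## 3 OVERVIEW OF THE APPROACH

Consider a direction with accumulated curvature $\lambda$. Exploring it with variance $s$ costs about $\beta s$ in bias and $1/(\lambda s)$ in estimation error. Balancing the two separately in each direction gives $\sqrt{\beta/\lambda}$. The resulting trace of an inverse square root also appears in the work of Yu et al. (2023) on simple regret for stochastic quadratics.

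This calculation fails when $\lambda$ is very small. In the $k$ flattest directions we therefore estimate the Hessian as well, and charge the bias to a log-determinant potential. That idea comes from second-order BCO (Lattimore and György, 2023; Fokkema et al., 2024; Bakhtiari et al., 2026). The new difficulty is to pay only $k^{3/2}\sqrt T$ for these directions, although the boundary of $\mathcal K$ couples them to all the others.

We work in the Bayesian dual game (Bubeck et al., 2015), with geometric potentials in place of entropy (Lattimore and Szepesvári, 2019). A weighted regression under the posterior lifts $k$-dimensional perturbations into $\mathcal K$. Its weights come from a potential of range $\tilde O(k)$, and are related to the weights of Lewis (1978).

### 3.1 BACKGROUND ON SELF-CONCORDANT BARRIERS

Let $\mathcal R$ be a $\nu$-self-concordant barrier for $\mathcal K$ with $\nu\le N$, and write $|h|_x=|h|_{\nabla^2\mathcal R(x)}$. We use three standard facts, valid for interior $x$ (Nesterov, 2004; Nemirovski and Todd, 2008). First,

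$$\mathcal R(x+h)-\mathcal R(x)-\nabla\mathcal R(x)^\top h\ge\tfrac14\min\{|h|_x,|h|_x^2\}.\tag{2}$$

Second, $|h|_x\le3\nu$ whenever $x\pm h\in\mathcal K$. Third, $\mathcal R((1-\epsilon)y+\epsilon x)\le\mathcal R(x)+\nu\log(1/\epsilon)$ for $y\in\mathcal K$.

Let $x_0$ be the centroid of $\mathcal K$, and set $\mathcal K_T=(1-1/T)\mathcal K+x_0/T$. Recall that $x_0-\mathcal K\subset n(\mathcal K-x_0)$. Consequently, for all $m\in\mathcal K_T$ and $x\in\mathcal K$,

$$m\pm\frac{x-m}{2nT}\in\mathcal K,\qquad |x-m|_m\le6\nu nT,\qquad\mathcal R(m)-\min\mathcal R\le\nu\ell.\tag{3}$$

Write $\|h\|_{\mathcal K-x}=\inf\{s>0:x+h/s\in\mathcal K\}$, and let $G$ denote a standard Gaussian vector. Fix $\gamma\in[1,\sqrt n]$ such that

$$\mathbb E\|\nabla^2\mathcal R(x)^{-1/2}G\|_{\mathcal K-x}\le\gamma\quad\text{for all interior }x.$$

The choice $\gamma=\sqrt n$ is always valid, because Dikin ellipsoids lie in $\mathcal K$.

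**Lemma 1.** *Every convex body has a barrier with $\nu=n$ and $\gamma\le C\log(n+1)$.*

*Proof.* The entropic barrier has parameter $n$ (Bubeck and Eldan, 2015; Chewi, 2021). Its inverse Hessian at $x$ is the covariance of a log-concave vector $X\in\mathcal K$ with mean $x$. Bizeul and Klartag (2025, Corollary 1.6) show that $\mathbb E\|G\|\le C\log(n+1)\,\mathbb E\|X'\|$ for every isotropic log-concave $X'$ and every gauge, symmetric or not. Apply this after whitening $X-x$, and use $\|X-x\|_{\mathcal K-x}\le1$. □

## 4 SPECTRAL EXPLORATION

Both of our algorithms use the same exploration step. It is given a center $m\in\mathcal K_T$ and the current values $\beta=\beta_t$, $Q=Q_t$ and $A=A_t$. We compare its play with a possibly random point $\theta\in\mathcal K$.

**Definition 2.** *Suppose that $\mathbb E\theta=m$. A frame of rank $k\ge1$ consists of a $k\times n$ matrix $B$ and a moderate weight $\rho=\rho(\theta)\ge k$ such that $u=B(\theta-m)$ satisfies*

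$$\mathbb E[uu^\top/\rho]=I_k,\qquad|u|\le5\rho.$$

Let $\Pi$ be the orthogonal projector onto $\ker B$. We also allow $k=0$. In that case $\Pi=I$, nothing is required of $\mathbb E\theta$, and all terms involving the frame are omitted. We abbreviate $\|\cdot\|=\|\cdot\|_{\mathcal K-m}$.

**Algorithm 1** Explore

**Input:** $m,\beta,A$, a frame, and $\sigma\in(0,\delta]$ with $1/\sigma$ moderate.

1. Set $F=(\Pi A^{-1}\Pi)^{1/2}$ and $\Lambda=\Lambda_1+\Lambda_2+\sigma^{-2}B^\top B$, where
$$\Lambda_1=(\gamma/\delta)^2\nabla^2\mathcal R(m),\qquad\Lambda_2=\sqrt\beta F^+.$$
2. Set $J=\mathbb E[(\theta-m)u^\top/\rho]$, $\ \Sigma=\sigma^2JJ^\top+\Lambda^{-1}$ and $O=\sigma(B\Sigma B^\top)^{-1/2}$.
3. Draw $\xi\sim\mathcal N(0,\Sigma)$ and compute
$$Z=\sigma^{-1}OB\xi,\qquad\zeta=\sigma^{-1}B\Lambda^{-1}\Sigma^{-1}\xi,\qquad g_i=\Lambda_i\Lambda^{-1}\Sigma^{-1}\xi\quad(i=1,2).$$
4. Let $\mathcal G$ be the event that $\|\pm\xi\|\le\frac14$, $\ \max\{|Z|^2,|\zeta|^2\}\le k\ell^2$ and $|g_1|^2_{\Lambda_1^{-1}}\le n\ell^2$.
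5. On $\mathcal G$, play $y=m+\xi$ and let $Y$ be the observation. Otherwise play $y=m$ and set $Y=0$.
6. Set $\widehat H=4Y\,O(ZZ^\top-I)O$.

Note that $\Sigma^{-1}\xi=g_1+g_2+B^\top\zeta/\sigma$. These three parts of the gradient estimate will be charged to three different potentials.

### 4.1 TECHNICAL LEMMAS

The proofs of Lemmas 2–4 are in Appendix A.

**Lemma 2.** *In Algorithm 1:*

1. *$JJ^\top\preceq\operatorname{Cov}(\theta)/k$ and $I/2\preceq O^2\preceq I$, and $Z$ is standard Gaussian.*
2. *$\operatorname{Cov}(\zeta)\preceq I$. Both $\mathbb E|g_2|^2_{A^{-1}}$ and $\beta\operatorname{tr}(\Pi\Lambda^{-1}\Pi)$ are at most $\sqrt\beta\operatorname{tr}F$.*
3. *$\|\Sigma^{1/2}e\|\le C|e|/\ell$ for all $e$, and $\mathbb P(\mathcal G^c)$ is negligible.*

**Lemma 3.** *Let $f\colon\mathcal K\to[0,3]$ be $C^2$ with $0\preceq\nabla^2f\preceq\beta I$. Let $M$ equal $\nabla^2f$ on $\mathcal K$ and zero elsewhere. Put $X=m+\xi$ and $G=\Sigma^{-1/2}\xi$. Up to negligible errors,*

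$$\begin{aligned}
\mathbb E[f(X)G1_{\mathcal G}]&=\Sigma^{1/2}\,\mathbb E[\nabla f(X)1_{\mathcal G}],\\
\mathbb E[f(X)(GG^\top-I)1_{\mathcal G}]&=\Sigma^{1/2}\,\mathbb E[M(X)]\,\Sigma^{1/2},\\
\mathbb E[\nabla f(X)^\top\xi\,1_{\mathcal G}]&=\operatorname{tr}(\mathbb E[M(X)]\Sigma).
\end{aligned}$$

**Theorem 1** (Explore). *Let $(\theta,f)$ be independent of $\xi$, where $f\colon\mathcal K\to[0,2]$ is $(\beta,Q)$-regular. Suppose that the observation lies in $[0,2]$ and has mean $f(y)+\mathrm{negl}$ given $(\theta,f,\xi)$. Then*

$$\mathbb E[f(y)-f(\theta)]\le\mathbb E[Y(g_1+g_2)^\top(m-\theta)]-\tfrac18\mathbb E|\theta-m|_Q^2+\Xi+C\mathcal E+\mathrm{negl},$$

*where*

$$\Xi=\mathbb E\Big[-\frac{Y\zeta^\top u}\sigma+\operatorname{tr}\widehat H-\frac{u^\top\widehat Hu}\rho\Big],\qquad
\mathcal E=\sqrt\beta\operatorname{tr}F+\frac{\beta\sigma^2}k\,\mathbb E|\Pi(\theta-m)|^2.$$

*Proof.* We may assume that $f$ is $C^2$ with values in $[0,3]$. Indeed, let $W$ have a smooth density with compact support inside $\mathcal K$. Then

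$$\mathbb E_Wf((1-\epsilon)x+\epsilon W)+\tfrac12\big(1-(1-\epsilon)^2\big)|x-x_0|_Q^2$$

is smooth and $(\beta,Q)$-regular, and it converges uniformly to $f$ as $\epsilon\to0$.

*Decomposition.* Define

$$L=\operatorname{Cov}(\xi,Z),\qquad v=\xi-LZ,\qquad z=Ou/\sigma,\qquad w=\theta-m-Lz.$$

The vector $v$ is independent of $Z$. Since $OBL=\sigma I$, both $v$ and $w$ lie in $\ker B$. Lemma 2 gives

$$\beta|\Pi L|_{\mathrm F}^2+\beta\,\mathbb E|v|^2=\beta\operatorname{tr}(\Pi\Sigma\Pi)\le\mathcal E.\tag{4}$$

Condition on $(\theta,f)$ until the last step. Put $H=L^\top\mathbb E[M(X)]L$. By Lemma 3, $\mathbb E\widehat H=4OHO+\mathrm{negl}$. On $\mathcal G$, define

$$\psi(x)=f(x)-f(X)-\nabla f(X)^\top(x-X),$$

and let $\Psi=\mathbb E[\psi(\theta)1_{\mathcal G}]$. On $\mathcal G$ we have

$$f(X)-f(\theta)=\nabla f(X)^\top(m-\theta)+\nabla f(X)^\top\xi-\psi(\theta).$$

The norm $|\theta-m|_{\Sigma^{-1}}\le|\theta-m|_\Lambda$ is moderate, by (3) and Definition 2. Lemma 3 and (4) therefore give

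$$\mathbb Ef(y)-f(\theta)\le\mathbb E[Y(\Sigma^{-1}\xi)^\top(m-\theta)]+\operatorname{tr}H+\mathcal E-\Psi+\mathrm{negl}.\tag{5}$$

*First lower bound on $\Psi$.* We have $\psi(\theta)\ge\frac12|\theta-m-\xi|_Q^2$. The event $\mathcal G$ is symmetric in $\xi$ and has probability at least $1/2$. Hence

$$\Psi\ge\tfrac14|\theta-m|_Q^2.\tag{6}$$

This proves the theorem when $k=0$.

*Second lower bound on $\Psi$.* Let $\alpha=128\sigma^2/\rho$. Then $\alpha k\le128\delta^2$ and $\alpha|z|\le640\delta$, and $1/\alpha$ is moderate. Consider

$$X'=X+\alpha(\theta-X),\qquad X''=X+\alpha L(z-Z).$$

On $\mathcal G$ both points lie in $\mathcal K$. For $X''$ this follows from Lemma 2(3), since $\Sigma^{-1/2}L$ has orthonormal columns. Also $X'-X''=\alpha(w-v)$.

We can write $\nabla\psi(X')=\bar M(X'-X)$ for an averaged Hessian $0\preceq\bar M\preceq\beta I$. As $\psi$ is convex and nonnegative,

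$$|\nabla\psi(X')|^2\le\beta\,\nabla\psi(X')^\top(X'-X)=\frac{\beta\alpha}{1-\alpha}\nabla\psi(X')^\top(\theta-X')\le2\beta\alpha\,\psi(\theta).$$

Convexity also gives $\psi(X')\le\alpha\psi(\theta)$. Expanding around $X'$ by smoothness, we obtain

$$\psi(X'')\le2\alpha\psi(\theta)+\beta\alpha^2|w-v|^2.\tag{7}$$

Now put $Z_\tau=(1-\tau)Z+\tau z$ and $\widetilde M(a)=\mathbb E_v[L^\top M(m+La+v)L]$. This matrix is positive semidefinite and moderate, and $\mathbb E\widetilde M(Z)=H$. Taylor's formula gives

$$\mathbb E[\psi(X'')1_{\mathcal G}]=\int_0^\alpha\frac{\alpha-\tau}{(1-\tau)^2}\,\mathbb E|z-Z_\tau|^2_{\widetilde M(Z_\tau)}\,d\tau+\mathrm{negl}.$$

Let $\mathcal A=\{a:|a|^2\le k\ell^2,\ |a^\top z|\le\ell|z|\}$. Its complement has negligible Gaussian measure. For $a\in\mathcal A$, the log-ratio of the density of $Z_\tau$ to that of $Z$ is at least

$$\frac{|a|^2}2-\frac{|a-\tau z|^2}{2(1-\tau)^2}\ge-C\big(\alpha k\ell^2+\alpha\ell|z|+\alpha^2|z|^2\big)\ge-\log2.$$

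Restrict to $\mathcal A$, change measure, and use $|z-a|^2_{\widetilde M}\ge\frac12|z|^2_{\widetilde M}-|a|^2\operatorname{tr}\widetilde M$. This yields

$$\mathbb E[\psi(X'')1_{\mathcal G}]\ge\frac{\alpha^2}8z^\top Hz-\frac{\alpha^2k\ell^2}4\operatorname{tr}H-\mathrm{negl}.$$

Together with (7), it follows that

$$\frac\Psi2\ge\frac{4u^\top OHOu}\rho-\operatorname{tr}H-\beta\alpha\big(|w|^2+\mathbb E|v|^2\big)-\mathrm{negl}.\tag{8}$$

*Conclusion.* In (5), bound one half of $\Psi$ by (6) and the other half by (8). Use $2\operatorname{tr}H\le4\operatorname{tr}(OHO)$, and average over $(\theta,f)$. Only the term in $w$ remains. Since $w=\Pi(\theta-m)-\Pi Lz$ and $\mathbb E[\alpha zz^\top]=128\,O^2$, inequality (4) gives

$$\beta\,\mathbb E[\alpha|w|^2]\le\frac{256\beta\sigma^2}k\,\mathbb E|\Pi(\theta-m)|^2+256\beta|\Pi L|_{\mathrm F}^2\le C\mathcal E.\qquad\square$$

## 5 SpecBCO FOR CURVED LOSSES

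With $k=0$, the exploration step needs no posterior and can be combined with follow-the-regularized-leader. Each round uses one barrier Hessian, matrix factorizations, two membership tests and one convex program.

**Algorithm 2** SpecBCO-Curved

Set $\Gamma=2\gamma\ell\sqrt n/\delta$, $\ \eta=\sqrt{\nu\ell/T}/\Gamma$ and $x_1=\operatorname{argmin}_{\mathcal K_T}\mathcal R$. In round $t$:

1. Run Algorithm 1 with $m=x_t$ and $k=0$, and set $\widehat g_t=Y(g_1+g_2)$.
2. Let $x_{t+1}$ minimize over $\mathcal K_T$ the function
$$h_t(x)=\frac{\mathcal R(x)}\eta+\frac\mu8|x-x_1|^2+\sum_{s\le t}\Big(\widehat g_s^\top(x-x_s)+\frac18|x-x_s|^2_{Q_s}\Big).$$

**Theorem 2** (SpecBCO-Curved). *Algorithm 2 satisfies*

$$\mathrm{Reg}_T\le\mu D^2+C\ell^4\gamma\sqrt{n\nu T}+C\,\mathbb E\sum_{t=1}^T\sqrt{\beta_t}\operatorname{tr}\big(A_t^{-1/2}\big).$$

The middle term is $\tilde O(n\sqrt T)$ for the entropic barrier, and also for the usual barrier of an ellipsoid.

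*Proof.* The claim is trivial unless $T\ge16\nu\ell$, in which case $\eta\Gamma\le1/4$. Let $x_t+d\in\mathcal K_T$. The optimality of $x_t$ and (2) give

$$h_t(x_t+d)-\min h_{t-1}\ge\widehat g_t^\top d+\frac{|d|_{A_t}^2}8+\frac{\min\{|d|_{x_t},|d|^2_{x_t}\}}{4\eta}\ge-\eta\Gamma^2-8|g_2|^2_{A_t^{-1}}.$$

The last step uses $|Yg_1^\top d|\le\Gamma|d|_{x_t}$. Sum over $t$, and apply (3) and Lemma 2. For each fixed $\theta\in\mathcal K_T$, we obtain

$$\mathbb E\sum_t\Big(\widehat g_t^\top(x_t-\theta)-\frac18|\theta-x_t|^2_{Q_t}\Big)\le\frac\mu8+\frac{\nu\ell}\eta+\eta\Gamma^2T+8\,\mathbb E\sum_t\sqrt{\beta_t}\operatorname{tr}\big(A_t^{-1/2}\big).$$

Now apply Theorem 1 conditionally on the past. Restricting the comparator to $\mathcal K_T$ costs at most one. □

## 6 SpecBCO FOR ARBITRARY SPECTRA

A single flat direction destroys the $\sqrt T$ rate in Theorem 2. We now remove the $k_t$ smallest eigenvalues from the trace, at a price that is polynomial in $k_t$.

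### 6.1 TECHNICAL LEMMA

Let $\omega$ be uniform on $\mathcal K$. Let $\mathcal P$ be the set of laws of

$$\theta=(1-1/T)x^*+\omega/T,\tag{9}$$

where $x^*\in\mathcal K$ is finitely supported and independent of $\omega$.

**Lemma 4.** *Fix a subspace of codimension $k\ge1$. There is a function $\Phi\colon\mathcal P\to[-Ck\ell,Ck\ell]$ such that each $p\in\mathcal P$ has a frame $(B,\rho)$, with $\ker B$ equal to this subspace, satisfying the following.*

*Let $\theta\sim p$, and let $p'\in\mathcal P$ be its conditional law given a $\sigma$-field $\mathcal H$. Let the vector $h$ and the symmetric matrix $U$ be $\mathcal H$-measurable, with $|h|,|U|\le1/64$ and $\mathbb E[U^2\mid\theta]\preceq\vartheta I$ for a constant $\vartheta$. Then*

$$\mathbb E\Big[-h^\top u+\operatorname{tr}U-\frac{u^\top Uu}\rho\Big]\le\Phi(p)-\mathbb E\Phi(p')+Ck\big(\mathbb E|h|^2+\vartheta\big).$$

*In particular, $\mathbb E\Phi(p')\le\Phi(p)$.*

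We can now state the main result.

**Theorem 3** (SpecBCO). *Let $k_t\in\{0,\dots,n\}$ be selected by any rule from the announcements up to round $t$. On every convex body, there is a strategy that satisfies, against every adaptive adversary,*

$$\mathrm{Reg}_T\le\mu D^2+C\,\mathbb E\Bigg[\ell^7\Big(n^2T+\sum_{t=1}^Tk_t^2\,(k_t+\kappa_{t,k_t+1})\Big)^{1/2}+\sum_{t=1}^T\sum_{j>k_t}\sqrt{\frac{\beta_t}{\lambda_j(A_t)}}\Bigg].$$

*Proof.* We may assume that $T\ge n^2$, since otherwise the claim is trivial. We regard $k_t$ as part of the announcement.

*Reduction to a Bayesian game.* We first give the learner finitely many pure strategies.

- Round $(\beta,Q)$ to a pair from a finite set, with $Q\preceq Q'\preceq Q+\epsilon I$ and $\beta+\epsilon\le\beta'\le\beta+2\epsilon$. The learner adds the known function $\frac12|x-x_0|^2_{Q'-Q}$ to the loss. The result is $(\beta',Q')$-regular with values in $[0,2]$. By uniform continuity, for small $\epsilon$ the regret and the claimed bound each change by at most one. We drop the primes.
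- Restrict the plays to a finite net of $\mathcal K$. The losses have a common Lipschitz constant that depends only on $\mathcal K$ and $\bar\beta$. Thus rounding a play to a fine enough net changes its loss negligibly.
- Replace the observed value by a random element of $\{0,2\}$ with the same mean.

An opponent is a deterministic adaptive adversary together with a fixed comparator $x^*$. The payoff is the expected regret against $x^*$ minus the claimed bound. Payoffs are bounded and the learner's side is finite, so the minimax theorem applies. It therefore suffices to prove the bound on average under any known, finitely supported prior on opponents.

Define $\theta$ by (9), with $\omega$ independent of the whole game. Replacing $x^*$ by $\theta$ costs at most two. Let $\mathcal F_t$ contain the learner's history and the announcement of round $t$, and let $\mathcal F_{T+1}$ contain the final history. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The posterior $p_t$ of $\theta$ belongs to $\mathcal P$, and its mean $m_t$ belongs to $\mathcal K_T$.

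*The Bayesian strategy.* Let $\mathcal D$ consist of $n$ and the powers of two below $n$. For $k\in\mathcal D$ with $k<n$, maintain a projector $\Pi_t^k$ onto the top $n-k$ eigenvectors of $A_t$. Recompute it only at $t=1$ and when $\lfloor\log_2\lambda_{k+1}(A_t)\rfloor$ changes. This happens at most $C\ell$ times. Since $A_t$ is nondecreasing,

$$A_t\succeq\tfrac12\lambda_{k+1}(A_t)\,\Pi_t^k.\tag{10}$$

Set $\Pi_t^n=0$. Let $\Phi_t^k$ be the potential of Lemma 4 for the range of $\Pi_t^k$.

**Algorithm 3** SpecBCO, Bayesian form

1. If $k_t=0$, run Algorithm 1 at $m_t$ with $k=0$.
2. Otherwise, let $k$ be the least element of $\mathcal D$ that is at least $\min\{2k_t,n\}$. Run Algorithm 1 at $m_t$, with the frame of $p_t$ associated with $\Phi_t^k$ and with
$$\sigma^2=\frac{\delta^2k}{k+\kappa_{t,k+1}}.$$

The comparator is drawn before the game. Hence the fresh vector $\xi$ is independent of $(\theta,f_t)$ given $\mathcal F_t$, and Theorem 1 applies. We bound its terms in turn.

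*The term $\mathcal E_t$.* Put $S_t=\sum_{j>k_t}\sqrt{\beta_t/\lambda_j(A_t)}$. Suppose that $0<k<n$. By interlacing and (10), the $j$-th largest eigenvalue of $F^2$ is at most $\min\{1/\lambda_j(A_t),\,2/\lambda_{k+1}(A_t)\}$. Since $k-k_t\ge k/2$, this gives $\sqrt{\beta_t}\operatorname{tr}F\le3S_t$. The same inequality is immediate for $k\in\{0,n\}$. Applying (10) again,

$$\mathcal E_t\le3S_t+2\delta^2\frac{\beta_t}{b_t}\,\mathbb E_t|\theta-m_t|^2_{A_t}.\tag{11}$$

*The barrier term.* Let $d_t=m_{t+1}-m_t$. Conditioning on $\mathcal F_{t+1}$ shows that

$$\mathbb E_t[Y(g_1+g_2)^\top(m_t-\theta)]=-\mathbb E_t[Y(g_1+g_2)^\top d_t].$$

As $(m_t)$ is a martingale, (2) and (3) give $\sum_t\mathbb E\min\{|d_t|_{m_t},|d_t|_{m_t}^2\}\le4n\ell$. Here we use the barrier of Lemma 1. By Cauchy–Schwarz,

$$\sum_t\mathbb E|Yg_1^\top d_t|\le\frac{2\gamma\ell\sqrt n}\delta\big(4n\ell+2\sqrt{n\ell T}\big)\le C\ell^5n\sqrt T.\tag{12}$$

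*The curvature terms.* Set $d_{T+1}=\theta-m_{T+1}$, $A_{T+1}=A_T$ and $\mathcal V=\sum_{s\le T+1}\mathbb E|d_s|^2_{A_s}$. Martingale increments are orthogonal, and $\sum_t\beta_t/b_t\le\log(b_T/\mu)\le\ell$. Hence

$$\sum_t\mathbb E|\theta-m_t|^2_{Q_t}\ge\mathcal V-\mu,\qquad\sum_t\mathbb E\Big[\frac{\beta_t}{b_t}|\theta-m_t|^2_{A_t}\Big]\le\ell\,\mathcal V.$$

Moreover, $|Yg_2^\top d_t|\le\frac1{16}|d_t|^2_{A_t}+16|g_2|^2_{A_t^{-1}}$. By Lemma 2 and (11), the terms involving $g_2$, $Q_t$ and $\mathcal E_t$ sum to at most

$$\Big(\frac1{16}+C\delta^2\ell-\frac18\Big)\mathcal V+\frac\mu8+C\,\mathbb ES_{1:T}\le\frac\mu8+C\,\mathbb ES_{1:T}.\tag{13}$$

*The flat directions.* For the rank $k$ used in round $t$, define

$$\pi_t^2=k^2(k+\kappa_{t,k+1}),\qquad V_t=\Big(n^2T+\sum_{s\le t}\pi_s^2\Big)^{1/2},\qquad\eta_t=\frac{\delta^2k}{V_t}.$$

When $k\ge1$, take $h=\eta_tY\zeta/\sigma$ and $U=\eta_t\widehat H$. The definition of $\mathcal G$ gives

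$$|h|\le2\delta\ell\,\pi_t/V_t\le2/\ell,\qquad|U|\le8\delta^2\ell^2k^2/V_t\le8/\ell^2,$$

where we used $V_t\ge n^2$. Furthermore, $\mathbb E_t|h|^2\le4\eta_t^2k/\sigma^2$. Since $Z$ is independent of $\theta$ and $\mathbb E(ZZ^\top-I)^2=(k+1)I$, we may take $\vartheta=64\eta_t^2(k+1)$. Lemma 4 yields

$$\Xi_t\le\frac{V_t\Delta_t^k}{\delta^2k}+\frac{C\pi_t^2}{V_t},\qquad\text{where }\Delta_t^k=\Phi_t^k(p_t)-\mathbb E_t\Phi_t^k(p_{t+1}).$$

Now fix any $k\in\mathcal D$. We have $\Delta_t^k\ge0$ in every round, whether or not rank $k$ is used. The differences $\Phi_t^k(p_t)-\Phi_t^k(p_{t+1})$ telescope between changes of $\Pi_t^k$, so their sum over any interval is at most $Ck\ell^2$. Since $V_t$ is nondecreasing and $\mathcal F_t$-measurable, summation by parts gives

$$\mathbb E\sum_tV_t\Delta_t^k\le Ck\ell^2\,\mathbb EV_T.$$

We also have $|\mathcal D|\le C\ell$ and $\sum_t\pi_t^2/V_t\le2V_T$. Therefore

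$$\sum_t\mathbb E\,\Xi_t\le C\ell^7\,\mathbb EV_T.\tag{14}$$

Finally, $k_t\le k\le4k_t$ implies $\pi_t^2\le64k_t^2(k_t+\kappa_{t,k_t+1})$. Adding (12), (13) and (14) completes the proof. □

## 7 APPLICATIONS AND COMPARISON WITH PREVIOUS RESULTS

Suppose that every announcement equals $(\beta,Q)$, with $\beta>0$. Let $\kappa_j=\beta/\lambda_j(Q)\in[1,\infty]$ and $\kappa_{n+1}=0$. Recall that $\mathfrak S=\sum_{j\le n}\sqrt{\min\{\kappa_j,j\}}$.

**Corollary 1** (Spectral rate). *On every convex body and for every $T$, some strategy achieves $\mathrm{Reg}_T\le C\ell^7\,\mathfrak S\sqrt T$.*

*Proof.* Take $\mu=D^{-2}$, and let $k_t=k$ be the least integer with $\kappa_{k+1}\le k+1$. Then

$$\mathfrak S=\sum_{j\le k}\sqrt j+\sum_{j>k}\sqrt{\kappa_j}\ge\max\{n,\tfrac23k^{3/2}\}.$$

Apply Theorem 3, using $\kappa_{t,j}\le\kappa_j$ and $\beta/\lambda_j(A_t)\le\kappa_j/t$. □

This rate is optimal for each individual spectrum, up to logarithms. The proof is in Appendix B.

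**Theorem 4** (Matching lower bound). *Suppose that $\beta D^2\le1$, that $\mathcal K$ contains a ball of radius $r$, and that $T\ge Cn^5/(\beta r^2)^2$. For every $0\preceq Q\preceq\beta I$ and every learner, there is an adaptive adversary with $(\beta,Q)$-regular losses in $[0,1]$ such that*

$$\mathrm{Reg}_T\ge\frac{c\,\mathfrak S\sqrt T}{\log^4T}.$$

To compare with (1), we discard its barrier Hessian, which depends on the trajectory of that particular algorithm. With the learning rates of Mohri and Yang, (1) then becomes $\tilde O\big((nT\sum_j\kappa_j)^{1/2}\big)$. Theorem 2 gives $\tilde O(\sqrt T\sum_j\sqrt{\kappa_j})$, which is never larger, by Cauchy–Schwarz. Corollary 1 further caps the $j$-th term at $\sqrt j$.

The table lists coefficients of $\sqrt T$ up to logarithms. The general bound of Bakhtiari et al. (2026) gives $n^{3/2}$ in every row.

| Spectrum | From (1) | Theorem 2 | Corollary 1 (tight) |
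|---|---|---|---|
| All $\kappa_j=O(1)$ | $n$ | $n$ | $n$ |
| $\kappa_j=(n/j)^a$, $1<a\le2$ | $n^{(1+a)/2}$ | $n$ | $n$ |
| $\kappa_j=(n/j)^a$, $a>2$ | $n^{(1+a)/2}$ | $n^{a/2}$ | $n^{3a/(2+2a)}$ |
| $k\ge1$ flat directions, the other $\kappa_j=O(1)$ | none | none | $n+k^{3/2}$ |

Theorem 3 does not require the announcements to be constant or to commute. For example, let $k_t$ be the least $k$ with $\kappa_{t,k+1}\le k+1$. The flat directions then cost $\tilde O\big((\sum_tk_t^3)^{1/2}\big)$ in total, however their number and orientation change.

## 8 CONCLUSION

We gave a data-dependent guarantee for smooth BCO that prices each direction of the curvature separately. For fixed curvature, it determines the minimax regret up to logarithms under the conditions of Theorem 4.

Three questions remain. The first is whether Theorem 3 can be attained in polynomial time. The second is whether it extends to high-probability bounds, since our regret, like that of Mohri and Yang, takes the maximum outside the expectation. The third is whether Theorem 4 holds for oblivious adversaries.

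## References

Bakhtiari, A., K. Jamieson, T. Lattimore, and L. Ratliff (2026). Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.

Bakhtiari, A., T. Lattimore, and C. Szepesvári (2025). Thompson sampling for bandit convex optimisation. In *COLT*.

Bizeul, P. and B. Klartag (2025). Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.

Bubeck, S., O. Dekel, T. Koren, and Y. Peres (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. In *COLT*.

Bubeck, S. and R. Eldan (2015). The entropic barrier: a simple and optimal universal self-concordant barrier. In *COLT*.

Chewi, S. (2021). The entropic barrier is $n$-self-concordant. arXiv preprint.

Fokkema, H., D. van der Hoeven, T. Lattimore, and J. J. Mayo (2024). Online Newton method for bandit convex optimisation. In *COLT*.

Hazan, E. and K. Y. Levy (2014). Bandit convex optimization: Towards tight bounds. In *NIPS*.

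He, L. and L. Zhang (2026). Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942.

Ito, S. (2020). An optimal algorithm for bandit convex optimization with strongly-convex and smooth loss. In *AISTATS*.

Kannan, R., L. Lovász, and M. Simonovits (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom. 13*.

Lattimore, T. and A. György (2023). A second-order method for stochastic bandit convex optimisation. In *COLT*.

Lattimore, T. and C. Szepesvári (2019). An information-theoretic approach to minimax regret in partial monitoring. In *COLT*.

Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Math. 63*.

Luo, H., M. Zhang, and P. Zhao (2022). Adaptive bandit convex optimization with heterogeneous curvature. In *COLT*.

Mohri, M. and S. Yang (2016). Adaptive algorithms and data-dependent guarantees for bandit convex optimization. In *UAI*.

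mt0-svg (2026). Optimal regret for adversarial bandit convex optimisation in polynomial time. Zenodo, doi:10.5281/zenodo.24115413.

Nemirovski, A. S. and M. J. Todd (2008). Interior-point methods for optimization. *Acta Numerica*.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Springer.

Rajaraman, N. and Y. Han (2026). The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652.

Shamir, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. In *COLT*.

Yu, Q., Y. Wang, B. Huang, Q. Lei, and J. D. Lee (2023). Sample complexity for quadratic bandits: Hessian dependent bounds and optimal algorithms. In *NeurIPS*.

# APPENDIX

## A TECHNICAL LEMMAS

### A.1 FEASIBILITY OF THE EXPLORATION

*Proof of Lemma 2.* (1) The variables $u_i/\sqrt\rho$ are orthonormal in $L^2$. Bessel's inequality gives

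$$JJ^\top\preceq\mathbb E[(\theta-m)(\theta-m)^\top/\rho]\preceq\operatorname{Cov}(\theta)/k.$$

We have $BJ=I$ and $B\Lambda^{-1}B^\top\preceq\sigma^2I$. Hence $\sigma^2I\preceq B\Sigma B^\top\preceq2\sigma^2I$, which bounds $O$. The vector $Z$ is standard by construction.

(2) Since $\Sigma^{-1}\preceq\Lambda$, the covariance of $\Lambda^{-1}\Sigma^{-1}\xi$ is at most $\Lambda^{-1}$. Thus $\operatorname{Cov}(\zeta)\preceq I$ and $\operatorname{Cov}(g_i)\preceq\Lambda_i\Lambda^{-1}\Lambda_i\preceq\Lambda_i$. Next, $\operatorname{tr}(A^{-1}\Lambda_2)=\sqrt\beta\operatorname{tr}F$. Finally, $\Lambda\succeq\Lambda_2$ implies $\beta\,\Pi\Lambda^{-1}\Pi\preceq\sqrt\beta F$.

(3) For a standard Gaussian $G\in\mathbb R^k$, write $JG=\mathbb E_\theta[(\theta-m)\phi]$ with $\phi=u^\top G/\rho$. Let $\phi^\circ$ be $\phi$ clipped to $[-\ell,\ell]$. Since $\mathbb E\theta=m$,

$$\big\|\mathbb E_\theta[(\theta-m)\phi^\circ]\big\|=\big\|\mathbb E_\theta[(\theta-m)(\phi^\circ+\ell)]\big\|\le2\ell.$$

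By (3), the remainder has gauge at most $2nT\,\mathbb E_\theta|\phi-\phi^\circ|$. Its expectation is negligible, because for each $\theta$ the variable $\phi$ is a centered Gaussian with variance at most $25$.

The expected gauge of a centered Gaussian is monotone in its covariance, and $\Lambda^{-1}\preceq\Lambda_1^{-1}$. Therefore

$$\mathbb E\|\xi\|\le\sigma(2\ell+1)+\delta\le4/\ell.$$

Write $\xi=\Sigma^{1/2}G$ and let $e$ be a unit vector. Conditioning on $e^\top G$ and applying Jensen's inequality gives $\|\Sigma^{1/2}e\|\le\sqrt{2\pi}\,\mathbb E\|\xi\|$. So $\|\xi\|$ is a $C/\ell$-Lipschitz function of $G$, and Gaussian concentration gives $\mathbb P(\|\xi\|>1/4)\le e^{-c\ell^2}$. The other conditions in $\mathcal G$ fail with negligible probability, by the covariance bounds above. □

### A.2 INTEGRATION BY PARTS

*Proof of Lemma 3.* By Lemma 2(3), the body $\widetilde{\mathcal K}=\Sigma^{-1/2}(\mathcal K-m)$ contains the unit ball. In particular, $|\Sigma|\le1$.

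Let $\tilde f(x)=f(m+\Sigma^{1/2}x)$. Convexity gives $|\nabla\tilde f(0)|\le3$. Smoothness then gives $|\nabla\tilde f|\le3+\beta$ and $|\nabla^2\tilde f|\le\beta$ on $\widetilde{\mathcal K}$.

Convolve the indicator of $\widetilde{\mathcal K}/2$ with a product of smooth bump densities supported on $[-1/(4\sqrt n),1/(4\sqrt n)]$. The resulting function $\chi$ equals one on $\widetilde{\mathcal K}/4$ and vanishes outside $3\widetilde{\mathcal K}/4$. Its first two derivatives are bounded by a polynomial in $n$.

Thus $\chi\tilde f$ is a $C^2$ function on $\mathbb R^n$ with moderate values and derivatives. Gaussian integration by parts gives the three identities for it exactly, without indicators. On $\mathcal G$ it agrees with $\tilde f$ to second order. The contributions of $\mathcal G^c$ are negligible by Cauchy–Schwarz. □

### A.3 THE FRAME POTENTIAL

*Proof of Lemma 4.* Choose a linear map $P\colon\mathbb R^n\to\mathbb R^k$ with the given kernel and with $\operatorname{Cov}(P\omega)=I$. An isotropic convex body lies in the ball of radius $n+1$ (Kannan et al., 1995). Hence $|P(x-x_0)|\le n+1$ on $\mathcal K$.

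*Definition.* The parameters are an invertible $k\times k$ matrix $S$, a vector $s$, a number $r>0$, and a vector $a$ with $|a|\le1/2$. Put $q=SP\theta-s$ and $\rho=\sqrt{r^2+|q|^2}$. Define

$$j=\rho+a^\top q+8k|a|^2-\log|\det S|-k\log r,\qquad\Phi(p)=\min_{S,s,r,a}\mathbb E_p\,j.$$

Taking $S=I/(n+1)$, $s=SPx_0$, $r=1$ and $a=0$ shows that $\Phi\le Ck\ell$.

For the lower bound, let $\omega'$ be an independent copy of $\omega$. Each one-dimensional marginal of $P(\omega-\omega')$ has variance $2$ and magnitude at most $2(n+1)$. Therefore

$$\mathbb E|q|\ge\frac{\mathbb E|SP(\omega-\omega')|}{2T}\ge\frac{|S|}{4nT}.$$

Since $\rho+a^\top q\ge\rho/2\ge(r+|q|)/4$, it follows that $\Phi\ge-Ck\ell$. The same estimates show that sublevel sets are compact, so the minimum is attained.

*The frame.* Fix a minimizer, and let $\bar q=\mathbb Eq$. Stationarity under a common scaling of $(S,s,r)$ gives $\mathbb E[\rho+a^\top q]=2k$. Hence $\mathbb E\rho$, $r$ and $|\bar q|$ are all at most $4k$. Minimizing over $a$ then gives $a=-\bar q/(16k)$, so $|a|\le1/4$.

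Stationarity in $r$, in $s$, and under left multiplication of $(S,s)$ gives, respectively,

$$\mathbb E[1/\rho]=k/r^2,\qquad\mathbb E[q/\rho]=-a,\qquad\mathbb E[qq^\top/\rho]=I-a\bar q^\top.$$

The first identity implies $r\ge k$. Together, they imply

$$W:=\mathbb E\frac{(q-\bar q)(q-\bar q)^\top}\rho=I+\Big(\frac k{r^2}-\frac1{16k}\Big)\bar q\bar q^\top\succeq I.\tag{15}$$

Take $B=W^{-1/2}SP$, so that $u=W^{-1/2}(q-\bar q)$. Then $\mathbb E[uu^\top/\rho]=I$ and $|u|\le\rho+4k\le5\rho$. The weight $\rho$ is moderate because $|S|\le16nTk$. Thus $(B,\rho)$ is a frame.

*The inequality.* Let $h_1=W^{-1/2}h$ and $U_1=W^{-1/2}UW^{-1/2}$. They satisfy the same hypotheses as $h$ and $U$, and $|h_1|\le|h|$. Define new $\mathcal H$-measurable parameters by

$$q'=q+U_1(q-2\bar q),\qquad r'^2=r^2+2\bar q^\top U_1\bar q,\qquad a'=(I+U_1)^{-1}(a+h_1).$$

Here $S'=(I+U_1)S$. These parameters are feasible, since $|r'^2/r^2-1|\le1/2$ and $|a'|\le1/2$. We compare the three parts of $j$.

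First, $\rho'^2=\rho^2+2u^\top Uu+|U_1(q-2\bar q)|^2$. Concavity of the square root gives

$$\rho'-\rho\le\frac{u^\top Uu}\rho+\frac{|U_1(q-2\bar q)|^2}{2\rho}.$$

Second, $q'=(I+U_1)(q-\bar q)-16k(I-U_1)a$. Completing the square,

$$a'^\top q'+8k|a'|^2=(a+h_1)^\top(q-\bar q)+8k\big|(I+U_1)^{-1}(h_1+U_1^2a)\big|^2-8k|(I-U_1)a|^2.$$

This exceeds $a^\top q+8k|a|^2$ by at most

$$h^\top u+\frac{\bar q^\top U_1\bar q}{16k}+Ck\big(|h|^2+|U_1a|^2\big).$$

Third, $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. So the logarithmic terms increase by at most

$$-\operatorname{tr}U_1-\frac k{r^2}\bar q^\top U_1\bar q+|U_1|_{\mathrm F}^2+Ck|U_1a|^2.$$

By (15), the trace term and the two terms in $\bar q^\top U_1\bar q$ add up to $-\operatorname{tr}(U_1W)=-\operatorname{tr}U$. The second-order terms have total expectation at most $Ck(\mathbb E|h|^2+\vartheta)$, because $|q-2\bar q|\le9\rho$ and $\mathbb E\rho\le4k$. The claim now follows from $\Phi(p')\le\mathbb E[j'\mid\mathcal H]$. □

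## B PROOF OF THE LOWER BOUND

*Proof of Theorem 4.* Center the inscribed ball at the origin, and write $L=\log T$. Choose $k$ to maximize $k\sqrt{\min\{\kappa_k,k\}}$, and set $\kappa=\min\{\kappa_k,k\}$. Then

$$\mathfrak S\le(1+\log n)\,k\sqrt\kappa\le Lk\sqrt\kappa.\tag{16}$$

We construct functions with values in $[-1/8,5/8]$ and add the constant $1/4+\epsilon_t$ to them. The $\epsilon_t$ are independent $\mathcal N(0,\varsigma^2)$ variables, with $\varsigma^2=1/(512L)$. Clipping $\epsilon_t$ to $[-1/8,1/8]$ puts the losses in $[0,1]$. It changes the run with probability at most $2T^{-3}$, so we may analyze the unclipped game.

The comparator $\theta$ is drawn before play begins. A lower bound on the average regret against $\theta$ therefore yields a fixed comparator and a deterministic adaptive adversary.

**Case 1: $\kappa<32$ or $k<80L$.** We follow the quadratic construction of Shamir (2013). Let $\theta$ be uniform on $\{\pm a\}^n$, with $\beta a^2=\varsigma/(3\sqrt T)$. Use the function $\frac\beta2(|x-\theta|^2-|\theta|^2)$ in every round. The assumptions ensure that $\theta\in\mathcal K$ and that this function has the required range.

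Let $r_i(\theta)=\mathbb E_\theta\sum_t(y_{t,i}-\theta_i)^2$. Suppose that $r_i\le Ta^2/8$ at two parameters that differ only in coordinate $i$. The sign of $y_{t,i}$ at a uniformly random time then distinguishes them with error at most $1/8$. So the two laws of the run have total variation distance at least $3/4$. However, their relative entropy is

$$\frac{2\beta^2a^2}{\varsigma^2}\sum_t\mathbb E_\theta\, y_{t,i}^2\le\frac{6\beta^2a^4T}{\varsigma^2}=\frac23,$$

which contradicts Pinsker's inequality. Hence the average regret is at least $n\beta Ta^2/32\ge cn\sqrt{T/L}$. In this case $k\sqrt\kappa\le9n\sqrt L$, so (16) gives the claim.

**Case 2: $\kappa\ge32$ and $k\ge80L$.** We hide a low point under a paraboloid, in the spirit of Bakhtiari et al. (2025) and Rajaraman and Han (2026). Set

$$\Delta=\frac{c_1k\sqrt{\kappa/T}}{L^{5/2}},\qquad R^2=\frac{\kappa\Delta}\beta,\qquad\tau^2=\frac{20R^2L}k,\qquad b=\frac\beta4,$$

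where $c_1$ is a small constant. Then $\Delta\le1/8$, $R\le r$ and $\tau^2\le R^2/4$. Define

$$\varphi_w(z)=\min_{0\le\alpha\le1}\Big\{\frac{b|z-\alpha w|^2}{2-\alpha}-\alpha\Delta\Big\}.$$

The expression in braces is jointly convex in $(z,\alpha)$, so $\varphi_w$ is convex. The function $b|z|^2-\varphi_w(z)$ is a maximum of convex functions, so $\varphi_w$ is $2b$-smooth. Also $-\Delta\le\varphi_w(z)\le b|z|^2/2$ and $\varphi_w(w)=-\Delta$.

*The adversary.* Let $E_1$ be the span of the bottom $k$ eigenvectors of $Q$. Draw $\theta$ uniformly from the sphere of radius $R$ in $E_1$. In round $t$, let $P_t$ be the orthogonal projector onto $E_t$. Put $w_t=P_t\theta$ and $s_t=\theta-w_t$, and use the function

$$\tfrac12|x-s_t|_Q^2+\varphi_{w_t}(P_tx).$$

It has the required range. It is $(\beta,Q)$-regular, because $Q\preceq(\beta/\kappa)I$ on the invariant subspace $E_1$.

Write $z_t=P_ty_t$. Call round $t$ *flagged* if $|z_t^\top w_t|>\tau|z_t|$. After a flagged round set $E_{t+1}=E_t\cap z_t^\perp$, and otherwise set $E_{t+1}=E_t$. Once $|w_{t+1}|^2<R^2/2$, the adversary *stops* and uses $\frac12|x-\theta|_Q^2$ thereafter. Each flag decreases $|w_t|^2$ by at least $\tau^2$, so there are at most $M=\lfloor k/(20L)\rfloor$ flags.

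*Regret before stopping.* The function's value at $\theta$ is at most $\beta R^2/(2\kappa)-\Delta=-\Delta/2$. In an unflagged round, $|z_t-\alpha w_t|^2\ge\alpha^2(|w_t|^2-\tau^2)\ge\alpha^2R^2/4$. Thus

$$\varphi_{w_t}(z_t)\ge\min_\alpha\Big(\frac{bR^2\alpha^2}8-\alpha\Delta\Big)=-\frac{8\Delta}\kappa\ge-\frac\Delta4.$$

So an unflagged round has regret at least $\Delta/4$, and a flagged round has regret at least $-\Delta/2$. Rounds after stopping have nonnegative regret. If the adversary stops with probability at most $1/2$, the expected regret is at least

$$(T-k)\Delta/8-k\Delta/2\ge T\Delta/16.$$

By (16), this proves the theorem. It remains to bound the probability of stopping.

*A reference game.* The value $\varphi_w(z)$ depends only on $|z|$, $|w|$ and $q=z^\top w$. Let $\mathbb P$ be the law of the game. Let $\mathbb P_0$ be its law when $q$ is replaced by zero in the feedback of all unflagged rounds before stopping.

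Suppose that $|q|\le\tau|z|$ and that a minimizer $\alpha$ is positive. Comparison with $\alpha=0$ gives $|z|^2/2-2q+\alpha|w|^2\le2\Delta/b$. Hence

$$|z|^2/4+\alpha|w|^2\le\varrho^2,\qquad\text{where }\varrho^2=2\Delta/b+4\tau^2\le CR^2L/\kappa.$$

It follows that $|z|\le2\varrho$ and $\alpha\le2\varrho^2/R^2$. This applies both to the true $q$ and to $q=0$. The coefficient of $q$ in the minimized expression has magnitude at most $2b\alpha$. So the replacement changes the feedback by at most

$$8b\varrho^3\tau/R^2\le C\Delta L^2/\sqrt{\kappa k}.$$

By the chain rule, for $c_1$ small enough,

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le\frac{CT\Delta^2L^5}{\kappa k}=Cc_1^2k\le\frac k{40}.\tag{17}$$

*Stopping is rare in the reference game.* Fix $I\subset\{1,\dots,T\}$ with $|I|\le M$. Consider the version of the reference game that treats exactly the rounds in $I$ as flagged and never stops. If $z_t=0$ in such a round, remove a direction from $E_t$ by any fixed rule.

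In this version, the feedback depends on $\theta$ only through its coordinates along the directions removed so far. Indeed, $|w_t|^2=R^2-|s_t|^2$, and $z_t^\top w_t=z_t^\top s_{t+1}$ for $t\in I$. By rotational invariance, these coordinates have the law of the first $|I|$ coordinates of $\theta$ in a fixed orthonormal basis. With independent chi-squared variables,

$$\Pr\big(|s_{T+1}|^2>R^2/2\big)\le\Pr\big(\chi^2_M>\chi^2_{k-M}\big)\le\mathbb Ee^{(\chi_M^2-\chi^2_{k-M})/4}\le3^{M/2}e^{-k/5}.$$

A reference run that stops with flag set $I$ agrees with this version up to the stopping time. A union bound over $I$ gives

$$\mathbb P_0(\text{stop})\le(T+1)^M3^{M/2}e^{-k/5}\le e^{-k/10}.$$

Finally, (17) and the data-processing inequality yield

$$\mathbb P(\text{stop})\le\frac{k/40+\log2}{k/10}\le\frac12.\qquad\square$$
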